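\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\red}[1]{{\color{red}#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Greedy Newton Revisited:\\ Short Proofs of the Global and Local Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly-convex problems, Newton's method with an exact line search converges linearly from any starting point and quadratically near the solution. Shea and Schmidt gave explicit rates for this ``greedy Newton'' (GN) method. We prove all three of their propositions, with the same or better constants, in about a page and from Taylor's theorem alone. The global rate comes from evaluating a quadratic model at one point, and the bound for arbitrary step sizes from one triangle inequality. For the quadratic rate we keep their comparison of function values, and prove the estimate that they quote. Two further short arguments recover a faster global rate without computer-found multipliers, and remove the condition number from the radius of quadratic convergence.
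\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be a twice-differentiable function that we wish to minimize. From a point $x_k$, the pure Newton method moves to
\begin{equation}
x_{k+1}^N = x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k).
\label{eq:pure}
\end{equation}
Far from a solution this step can increase $f$, so it is usually scaled by a step size~\citep[see][Section~9.5]{Boyd},
\begin{equation}
x_{k+1} = x_k-\alpha_k\nabla^2f(x_k)^{-1}\nabla f(x_k).
\label{eq:step}
\end{equation}
The ``greedy Newton'' (GN) method takes the best point on this line,
\begin{equation}
\alpha_k\in\argmin_{\alpha}f(x_k-\alpha\nabla^2f(x_k)^{-1}\nabla f(x_k)).
\label{eq:greedy}
\end{equation}

The main result of Shea and Schmidt~\cite{SS} is that GN has a global linear rate (their Proposition~1) together with a local quadratic rate (their Proposition~2). They also bound the error of~\eqref{eq:step} for an arbitrary step size (their Proposition~3). Keeping their numbering, we show:
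\begin{enumerate}
\item The global rate follows by comparing the minimizer of a quadratic model with one point on the segment from $x_k$ to the solution. We need no sufficient decrease bound, Polyak--\L{}ojasiewicz inequality, or Newton decrement (Section~\ref{sec:global}).
\item One estimate for the pure Newton step gives both local results. The separate calculation for arbitrary step sizes, which is the longest proof in~\cite{SS}, becomes one line and gives a better bound (Sections~\ref{sec:local} and~\ref{sec:arbitrary}).
\item Both rates can be improved in a few more lines. The local improvement addresses the second and third open problems of~\cite{SS} (Section~\ref{sec:improved}).
\end{enumerate}
The simplifications are in Propositions~1 and~3. For Proposition~2 as stated we did not find a shorter route than that of~\cite{SS}. Our contribution there is to show that its conclusion, quadratic convergence in an explicit ball, holds with one hypothesis fewer.

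The simplest earlier proof of the global rate that we know is that of Karimireddy, Stich, and Jaggi~\citep[Section~3]{KSJ}, and like them we bound all Hessians by multiples of the current one. Testing a model on the segment to the solution is a known device, used for cubic regularization~\cite{NP} and for trust-region Newton methods~\citep[Section~4]{KSJ}. The estimate for the pure Newton step is classical~\citep[see][Theorem~3.5]{NW}. Rates for GN under different assumptions, namely H\"older conditions in local norms, are given in~\cite{HAT}.

\section{Convergence Rates of Greedy Newton}
\label{sec:rates}

We work under the assumptions of~\cite{SS}. The function $f$ is twice-differentiable, and for constants $0<\mu\le L$ we have
\begin{equation}
\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x.
\label{eq:Lmu}
\end{equation}
In particular, $f$ has a unique minimizer $x_*$. For the local results we further assume that, for some $M>0$,
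\begin{equation}
\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}\quad\text{for all }x,y.
\label{eq:M}
\end{equation}
Norms are Euclidean for vectors and spectral for matrices. Appendix~\ref{app:main} contains the complete proofs for this section.

\subsection{Global Convergence with an Exact Line Search}
\label{sec:global}

We begin with the linear rate.
\begin{proposition}
\label{prop:global}
If $f$ satisfies~\eqref{eq:Lmu}, then the GN iterates~\eqref{eq:step}--\eqref{eq:greedy} satisfy
\[
f(x_k)-f(x_*)\le\left(1-\frac{\mu^2}{L^2}\right)^k[f(x_0)-f(x_*)].
\]
\end{proposition}
The idea is that $f$ lies below a quadratic model whose minimizer is on the Newton line. Hence $f(x_{k+1})$ is at most the value of the model at \emph{any} point. We choose the point a fraction $\mu^2/L^2$ of the way to $x_*$, where the model has already closed that fraction of the optimality gap.

The earlier proofs pass through an intermediate measure of progress. In~\cite{SS}, the decrease is first bounded using the squared Newton decrement $\nabla f(x_k)^T\nabla^2f(x_k)^{-1}\nabla f(x_k)$. The decrement is then bounded using the gradient norm, and the gradient norm using the Polyak--\L{}ojasiewicz inequality. In~\citep[Section~3]{KSJ}, the minimum values of an upper and a lower model are both computed, and the decrement is eliminated between them. With the test point, neither minimum value has to be computed.

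\subsection{Local Convergence of Methods that Match Newton's Decrease}
\label{sec:local}

The quadratic rate covers every method that does at least as well as~\eqref{eq:pure} in function value. GN is one of these, since its line search includes $\alpha=1$.
\begin{proposition}
\label{prop:local}
If $f$ satisfies~\eqref{eq:Lmu} and~\eqref{eq:M}, then any $x_{k+1}$ with $f(x_{k+1})\le f(x_{k+1}^N)$ satisfies
\[
\norm{x_{k+1}-x_*}\le\red{\sqrt{\frac L\mu}}\,\frac{M}{2\mu}\norm{x_k-x_*}^2.
\]
\end{proposition}
Convergence is therefore quadratic once $\norm{x_k-x_*}<\sqrt{\mu/L}\,(2\mu/M)$. We return to the highlighted factor in Section~\ref{sec:noL}.

\subsection{Local Convergence with Any Step Size}
\label{sec:arbitrary}

The point~\eqref{eq:step} is an affine combination of $x_k$ and $x_{k+1}^N$, so its error is the same combination of their errors. This gives the next result with no further calculus.
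\begin{proposition}
\label{prop:arbitrary}
If $f$ satisfies~\eqref{eq:Lmu} and~\eqref{eq:M}, then for every $\alpha_k\in\R$ the update~\eqref{eq:step} satisfies
\[
\norm{x_{k+1}-x_*}\le|\alpha_k|\frac{M}{2\mu}\norm{x_k-x_*}^2+\red{|\alpha_k-1|}\,\norm{x_k-x_*}.
\]
\end{proposition}
This implies the bound in~\cite{SS}, which has $|\alpha_k-1|L/\mu$ in place of the highlighted coefficient.

\subsection{Convergence of the Hybrid Gradient-Newton Method}

Shea and Schmidt also consider taking the better of the pure Newton step and a gradient step with exact line search. Proposition~\ref{prop:local} applies to this hybrid by construction. Its global rate of $(1-\mu/L)$ follows from the same inequalities as Proposition~\ref{prop:global}, with a different matrix in the model (Appendix~\ref{app:global}).

\section{Improved Constants}
\label{sec:improved}

The results in this section are not needed for Section~\ref{sec:rates}. Their proofs are in Appendix~\ref{app:improved}.

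\subsection{A Faster Global Rate}
\label{sec:faster}

For large $L/\mu$, the following rate divides the iteration bound from Proposition~\ref{prop:global} by about four.
\begin{proposition}
\label{prop:faster}
If $f$ satisfies~\eqref{eq:Lmu}, then the GN iterates satisfy
\[
f(x_{k+1})-f(x_*)\le\red{\left(\frac{L^2-\mu^2}{L^2+\mu^2}\right)^2}[f(x_k)-f(x_*)].
\]
\end{proposition}
This rate is not new: it follows from the variable metric bound of Uschmajew and Vandereycken~\citep[Theorem~2.1]{UV}. That bound rests on the exact rate of gradient descent~\cite{dKGT,THG}, which was proved by summing interpolation inequalities with multipliers found by semidefinite programming. Recent work uses further semidefinite programs to simplify proofs of this kind~\cite{Simple}.

Our proof starts from the standard fact that a gradient step is a contraction~\citep[see][Section~3.2]{GG}, and integrates it along the gradient flow. The principle that a comparison of gradient norms yields a comparison of function values is taken from variational analysis~\cite{PSV,DS}. We have not seen it used to obtain this rate.

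\subsection{Local Convergence without the Condition Number}
\label{sec:noL}

The second open problem of~\cite{SS} asks whether the factor $\sqrt{L/\mu}$ in Proposition~\ref{prop:local} is needed. It can be replaced by a factor that tends to $1$ at the solution.
\begin{proposition}
\label{prop:noL}
Suppose that $\nabla^2f\succeq\mu I$ everywhere and that~\eqref{eq:M} holds, and let $t_k=\frac{M}{2\mu}\norm{x_k-x_*}$. Then any $x_{k+1}$ with $f(x_{k+1})\le f(x_{k+1}^N)$ satisfies
\[
\norm{x_{k+1}-x_*}\le\red{\sqrt{1+2t_k+\tfrac23t_k^2}}\;\frac{M}{2\mu}\norm{x_k-x_*}^2.
\]
For all positive values of $\mu$, $M$, and $\norm{x_k-x_*}$ there is an example in $\R^2$ where equality holds.
\end{proposition}
The highlighted factor is at most $1+t_k$, so $t_{k+1}\le(1+t_k)t_k^2$. Convergence is thus quadratic as soon as $(1+t_k)t_k<1$, that is, when
\[
\norm{x_k-x_*}<\red{\frac{\sqrt5-1}{2}}\,\frac{2\mu}{M}.
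\]
This is more than $61\%$ of the classical radius $2\mu/M$ for the pure Newton method, and it requires no upper bound on the Hessian.

The example attaining equality satisfies~\eqref{eq:Lmu} with $L/\mu=1+2t_k+2t_k^2$, so its factor is at least $\sqrt{L/(3\mu)}$. As a bound for all distances and all methods in the class, Proposition~\ref{prop:local} is therefore tight to within $\sqrt3$.

The third open problem of~\cite{SS} asks how fast the GN step size approaches $1$. We have $x_{k+1}-x_{k+1}^N=(\alpha_k-1)(x_{k+1}^N-x_k)$, and~\eqref{eq:newton} below gives $\norm{x_{k+1}^N-x_*}\le t_k\norm{x_k-x_*}$. For $0<t_k<1$, applying the triangle inequality through $x_*$ to the numerator and the denominator gives
\[
|\alpha_k-1|=\frac{\norm{x_{k+1}-x_{k+1}^N}}{\norm{x_{k+1}^N-x_k}}\le\frac{(1+t_k)t_k+t_k}{1-t_k}=O(\norm{x_k-x_*}).
\]

\section{Open Problems}

Our arguments leave two questions unanswered:
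\begin{enumerate}
\item Section~\ref{sec:rates}: is there one short argument that gives Propositions~\ref{prop:global} and~\ref{prop:local} together, with no loss in either constant?
\item Section~\ref{sec:noL}: can the highlighted factor be replaced by $1$ for GN itself? Our example does not decide this, because its next iterate is off the Newton line.
\end{enumerate}

\appendix

\section{Analysis of the Global and Local Rates}
\label{app:main}

Fix an iteration $k$ and write
\[
x=x_k,\qquad g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad u=x_*-x.
\]
By Taylor's theorem, for all vectors $y$ and $s$ there is a point $z$ with
\begin{equation}
f(y+s)=f(y)+\nabla f(y)^Ts+\tfrac12s^T\nabla^2f(z)s.
\label{eq:taylor}
\end{equation}

\subsection{Global Convergence with an Exact Line Search}
\label{app:global}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $B=(L/\mu)H$ and $\theta=\mu^2/L^2$. By~\eqref{eq:Lmu},
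\[
\theta B\preceq\mu I\preceq\nabla^2f(z)\preceq LI\preceq B\quad\text{for all }z.
\]
The quadratic $q(s)=g^Ts+\frac12s^TBs$ is minimized by $\bar s=-B^{-1}g$, which is a multiple of the Newton step. Therefore
\begin{align*}
f(x_{k+1})-f(x)&\le f(x+\bar s)-f(x)&&\text{(exact line search)}\\
&\le q(\bar s)&&\text{(\eqref{eq:taylor} and $\nabla^2f\preceq B$)}\\
&\le q(\theta u)=\theta\left[g^Tu+\tfrac12u^T(\theta B)u\right]&&\text{($\bar s$ minimizes $q$)}\\
&\le\theta[f(x_*)-f(x)]&&\text{(\eqref{eq:taylor} and $\theta B\preceq\nabla^2f$).}
\end{align*}
So each iteration multiplies the optimality gap by at most $1-\theta$.
\end{proof}
With $B=LI$ and $\theta=\mu/L$, the same lines give the rate $(1-\mu/L)$ for the gradient step, and hence for the hybrid method.

\subsection{Local Convergence of Methods that Match Newton's Decrease}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $w=x_{k+1}^N-x_*=-H^{-1}g-u$. Since $\nabla f(x+u)=0$,
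\[
Hw=\nabla f(x+u)-g-Hu=\int_0^1[\nabla^2f(x+\tau u)-H]u\,d\tau.
\]
By~\eqref{eq:M} the integrand has norm at most $M\tau\norm u^2$, so
\begin{equation}
\mu\norm w\le\norm{Hw}\le\tfrac M2\norm u^2.
\label{eq:newton}
\end{equation}
As in~\cite{SS}, expanding~\eqref{eq:taylor} about $y=x_*$ gives
\begin{equation}
\tfrac\mu2\norm{x_{k+1}-x_*}^2\le f(x_{k+1})-f(x_*)\le f(x_*+w)-f(x_*)\le\tfrac L2\norm w^2.
\label{eq:compare}
\end{equation}
Take square roots and insert~\eqref{eq:newton}.
\end{proof}

\subsection{Local Convergence with Any Step Size}

\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
Apply the triangle inequality and~\eqref{eq:newton} to $x_{k+1}-x_*=\alpha_kw+(\alpha_k-1)u$.
\end{proof}

\section{Analysis of the Improved Constants}
\label{app:improved}

We keep the notation of Appendix~\ref{app:main}.

\subsection{A Faster Global Rate}

\begin{proof}[Proof of Proposition~\ref{prop:faster}]
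Use the coordinates $y\mapsto H^{1/2}y$, which leave function values unchanged. In these coordinates the Newton direction at $x$ is $-\nabla f(x)$, and every Hessian has its eigenvalues in $[\mu/L,L/\mu]$. Define
\[
T(y)=y-\alpha\nabla f(y),\qquad\alpha=\frac{2\mu L}{L^2+\mu^2},\qquad\rho=\frac{L^2-\mu^2}{L^2+\mu^2}.
\]
The Jacobian $I-\alpha\nabla^2f(y)$ is symmetric with eigenvalues in $[-\rho,\rho]$, so $T$ is $\rho$-Lipschitz. Hence
\[
\alpha\norm{\nabla f(T(y))}=\norm{T(y)-T(T(y))}\le\rho\norm{y-T(y)}=\rho\alpha\norm{\nabla f(y)}.
\]
The chain rule contributes a second factor of $\rho$, giving $\norm{\nabla(f\circ T)(y)}\le\rho^2\norm{\nabla f(y)}$ for all $y$.

Now let $y(\tau)$ solve $\dot y=-\nabla f(y)$ with $y(0)=x$. The solution exists for all $\tau\ge0$ because $\nabla f$ is Lipschitz. It tends to $x_*$ because $\frac{d}{d\tau}\norm{y-x_*}^2\le-2(\mu/L)\norm{y-x_*}^2$ by strong convexity. By the Cauchy--Schwarz inequality,
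\[
\frac{d}{d\tau}\left[f(T(y))-\rho^2f(y)\right]=\rho^2\norm{\nabla f(y)}^2-\nabla(f\circ T)(y)^T\nabla f(y)\ge0.
\]
Comparing $\tau=0$ with $\tau\to\infty$ and using $T(x_*)=x_*$, we get $f(T(x))-\rho^2f(x)\le(1-\rho^2)f(x_*)$. The result follows since the exact line search gives $f(x_{k+1})\le f(T(x))$.
\end{proof}

\subsection{Local Convergence without the Condition Number}

\begin{proof}[Proof of Proposition~\ref{prop:noL}]
Write $r=\norm u$ and $t=t_k$, so that $Mr=2\mu t$. The estimate~\eqref{eq:newton} does not use $L$, and it says that $\norm w\le tr$ and $\norm{Hw}\le\mu tr$. Only the last inequality in~\eqref{eq:compare} uses $L$. We replace it by
\begin{align*}
2[f(x_*+w)-f(x_*)]&=2\int_0^1(1-\tau)\,w^T\nabla^2f(x_*+\tau w)w\,d\tau&&\text{(Taylor's theorem)}\\
&\le w^THw+2M\norm w^2\int_0^1(1-\tau)(r+\tau\norm w)\,d\tau&&\text{(by~\eqref{eq:M})}\\
&=w^THw+M\left(r+\tfrac13\norm w\right)\norm w^2\\
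&\le\mu\left(1+2t+\tfrac23t^2\right)(tr)^2&&\text{(by~\eqref{eq:newton}),}
\end{align*}
which gives the stated bound.

For equality, take $f(a,b)=\phi(a)+\frac\mu2b^2$, where $\phi(0)=\phi'(0)=0$ and
\[
\phi''(a)=\mu+M(r-a)\quad\text{for }-tr\le a\le r.
\]
Extend $\phi''$ continuously by a constant on each side of this interval. Then $x_*=0$, condition~\eqref{eq:M} holds, and~\eqref{eq:Lmu} holds with $L=\mu(1+2t+2t^2)$. At $x_k=(r,0)$ we have $\phi'(r)=\mu(1+t)r$ and $\phi''(r)=\mu$. Thus $x_{k+1}^N=(-tr,0)$ and
\[
2f(x_{k+1}^N)=(\mu+Mr)(tr)^2+\tfrac M3(tr)^3=\mu\left(1+2t+\tfrac23t^2\right)(tr)^2.
\]
The point $x_{k+1}=\big(0,\;tr\sqrt{1+2t+2t^2/3}\big)$ has the same function value and attains the bound.
\end{proof}

\end{document}
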